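# An Elementary Proof of the Optimal Tolerances for Binned Multilevel Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the theorem of Gantner, Schillings and Schwab on optimal solver tolerances in binned multilevel Monte Carlo. As in their work, the bin sizes are fixed, a solve with tolerance $\tau$ costs $\tau^{-s}$ for some $s>0$, and optimality refers to an error bound that is affine in the tolerances. The only analytic tool is $e^x\ge 1+x$, used as in Pólya's proof of the arithmetic-geometric mean inequality. The argument also shows that the minimizer is global and unique, and gives the minimal work. For geometric bins, balanced errors and level constants bounded above and away from zero, the error bound decays like $(\text{work})^{-1/2}$ precisely when $s<2$.

## 1 Introduction

Averaging Bayesian estimates over many measurements is expensive, since each measurement requires its own posterior expectation. Building on multilevel Monte Carlo (MLMC) methods [7, 6, 2], Gantner, Schillings and Schwab [5] sort the measurements into bins and use a different solver tolerance in each. Their main result, [5, Theorem 2], identifies the tolerances that *minimize the work bound at a given error bound*. Its proof sets up the necessary conditions for a Lagrange multiplier.

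Multipliers are the usual tool for such allocation problems [15, 16, 14, 1], and convexity supplies sufficiency, as in [17]. A second route goes through the equality case of a classical inequality. Lemaire and Pagès [8] use the Cauchy–Schwarz inequality in this way. For general $s$ one needs the inequality of Hölder or of Radon [10, 9].

The proof given here needs neither route. At the proposed tolerances, *each level has the same share of the work as of the error budget*, and two applications of $e^x\ge1+x$ then show that every other admissible choice costs more. This use of the exponential is due to Pólya (see [12, Chapter 2]), and logarithmic variables are standard in geometric programming [3]. The contribution is a more economical proof of the tolerance theorem, not a new inequality.

## 2 Bayesian Inversion with Repeated Measurements

We recall the setting of [5]; see [13] for background. Let $\mu_0$ be a prior probability measure on a parameter space $U$. The *uncertainty-to-observation map* $\mathscr G:U\to\mathbb R^K$ and the *quantity of interest* $\phi:U\to\mathscr X$ are bounded and measurable, and $\mathscr X$ is a separable Banach space. The data are independent copies of
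$$\delta=\mathscr G(\mathbf y_0)+\eta,\qquad \eta\sim\mathscr N(0,\Gamma),$$
where $\mathbf y_0$ is the unknown parameter and $\Gamma$ is symmetric positive definite. A single measurement gives the posterior expectation
$$
Q(\delta):=\frac{\int_U\phi(\mathbf y)\exp\left(-\frac12\|\delta-\mathscr G(\mathbf y)\|_\Gamma^2\right)\mu_0(\mathrm d\mathbf y)}{\int_U\exp\left(-\frac12\|\delta-\mathscr G(\mathbf y)\|_\Gamma^2\right)\mu_0(\mathrm d\mathbf y)} .
$$
The aim is to approximate its mean $\mathbb E[Q]$ over the noise. Below, $\|\cdot\|$ is the norm of $L^2(\Omega;\mathscr X)$, with $\Omega$ the probability space of the data.

## 3 Accuracy and Cost of the Inner Solver

For $\ell=0,\dots,L$, let $Q_\ell$ approximate $Q$ with tolerance $\tau_\ell>0$, and put $Q_{-1}=0$. The model behind the bounds in [5] is
$$
\|Q-Q_\ell\|\le C_\ell\tau_\ell,\qquad \|Q_0\|\le C_0,\qquad w_\ell=\tau_\ell^{-s}. \tag{1}
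$$
Here $w_\ell$ is the work per sample, and the constants $C_\ell>0$ and $s>0$ do not depend on the tolerances. A common constant factor in the work has no effect on the minimizer and is omitted. In [5] the solver is the adaptive Smolyak quadrature of [11]. We allow every $s>0$ and use nothing about the solver beyond (1).

## 4 Binned Multilevel Monte Carlo

**The Estimator.** Fix an integer $b>1$ and split the $M$ measurements into bins of sizes
$$M_\ell=b^{L-\ell+1},\quad 0\le\ell\le L,\qquad M=\sum_{\ell=0}^L M_\ell .$$
It is convenient to set $M_{L+1}:=1$. With $E_{M_\ell}$ the sample mean over bin $\ell$, the estimator and its work bound are
$$
\widehat Q:=\sum_{\ell=0}^L E_{M_\ell}[Q_\ell-Q_{\ell-1}],\qquad W(\tau):=\sum_{\ell=0}^L M_\ell\,\tau_\ell^{-s}.
$$

**The Error Bound.** The constraint of the optimization problem is
$$
R(\tau):=\sum_{\ell=0}^L D_\ell\tau_\ell\le\varepsilon ,
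$$
with the coefficients of [5, Theorem 2],
$$
D_0=C_0M_1^{-1/2},\qquad D_\ell=C_\ell\left(M_\ell^{-1/2}+M_{\ell+1}^{-1/2}\right),\quad 1\le\ell\le L. \tag{2}
$$
In particular, $D_L=C_L(1+M_L^{-1/2})$ for $L\ge1$. The following standard estimate explains this constraint. It is not used in the proof of Theorem 1.

**Proposition 1.** *If $\mathscr X$ is a Hilbert space and (1) holds, then*
$$
\|\mathbb E[Q]-\widehat Q\|\le \bar e(\tau):=C_0M_0^{-1/2}+R(\tau).
$$

*Proof.* With $Y_\ell=Q_\ell-Q_{\ell-1}$,
$$
\mathbb E[Q]-\widehat Q=\mathbb E[Q-Q_L]+\sum_{\ell=0}^L\left(\mathbb E[Y_\ell]-E_{M_\ell}[Y_\ell]\right).
$$
Independent centered samples are orthogonal in $L^2(\Omega;\mathscr X)$, so the $\ell$-th summand has norm at most $M_\ell^{-1/2}\|Y_\ell\|$. By (1), the error is therefore at most
$$
C_L\tau_L+C_0M_0^{-1/2}+\sum_{\ell=1}^LM_\ell^{-1/2}\left(C_\ell\tau_\ell+C_{\ell-1}\tau_{\ell-1}\right).
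$$
The coefficient of $\tau_\ell$ in this expression is $D_\ell$. ∎

**Choice of Tolerances.** Prescribing the error bound $\bar e$ amounts to prescribing $R$. The balanced choice made in [5] is $R=C_0M_0^{-1/2}$.

**Theorem 1 (Optimal Tolerances).** *Let $s$, $\varepsilon$ and $M_\ell,D_\ell$ for $0\le\ell\le L$ be arbitrary positive numbers, and put*
$$
a_\ell:=M_\ell^{\frac1{s+1}}D_\ell^{\frac s{s+1}},\qquad S:=\sum_{\ell=0}^La_\ell .
$$
*On the set of $\tau\in(0,\infty)^{L+1}$ with $R(\tau)\le\varepsilon$, the work $W$ has the unique minimizer*
$$
\tau_\ell^*=\frac{\varepsilon}{S}\left(\frac{M_\ell}{D_\ell}\right)^{\frac1{s+1}},\qquad 0\le\ell\le L. \tag{3}
$$
*It satisfies $R(\tau^*)=\varepsilon$ and $W(\tau^*)=S^{s+1}\varepsilon^{-s}$.*

*Proof.* Put $t=\varepsilon/S$ and write an arbitrary vector of tolerances as $\tau_\ell=\tau_\ell^*e^{u_\ell}$ with $u_\ell\in\mathbb R$. Substituting (3) gives two sums with the same weights,
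$$
R(\tau)=t\sum_\ell a_\ell\,e^{u_\ell},\qquad W(\tau)=t^{-s}\sum_\ell a_\ell\,e^{-su_\ell}.
$$
At $u=0$ these equal $\varepsilon$ and $t^{-s}S=S^{s+1}\varepsilon^{-s}$. Now let $u\ne0$ and $R(\tau)\le\varepsilon$. Since $e^x\ge1+x$, strictly for $x\neq0$,
$$
S\ge\sum_\ell a_\ell\,e^{u_\ell}>S+\sum_\ell a_\ell u_\ell .
$$
Thus $\sum_\ell a_\ell u_\ell<0$, and the same inequality gives
$$
\sum_\ell a_\ell\,e^{-su_\ell}\ge S-s\sum_\ell a_\ell u_\ell>S .
$$
Hence $W(\tau)>W(\tau^*)$. ∎

Since $R(\tau^*)=\varepsilon$, the vector $\tau^*$ is also the unique minimizer under the equality constraint. Taking $M_\ell=b^{L-\ell+1}$, the coefficients (2) and $\varepsilon=C_0M_0^{-1/2}$, we obtain [5, Theorem 2] with an explicit constant:
$$
\tau_\ell^*=\frac{M_0^{-1/2}}{C(s,b,L)}\left(\frac{M_\ell}{D_\ell}\right)^{\frac1{s+1}},\qquad
C(s,b,L)=\frac1{C_0}\sum_{k=0}^LM_k^{\frac1{s+1}}D_k^{\frac s{s+1}} .
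$$
The constant also depends on $C_0,\dots,C_L$. Theorem 1 concerns only the functions $R$ and $W$, so it holds for real $b>1$ and places no restriction on $\mathscr X$.

*Remark 1.* The constraint displayed in the proof in [5] bounds the bias by $\tau_L$ rather than $C_L\tau_L$. For $L\ge1$ this gives $D_L=1+C_LM_L^{-1/2}$, which agrees with the coefficient stated in their theorem only if $C_L=1$. Theorem 1 covers both versions.

*Remark 2.* The proof can be compared with the two routes of Section 1.

- A complete multiplier proof derives and solves the stationarity equations, and then shows that the solution is a minimizer. The last step uses convexity, an existence argument, or global minimization of the Lagrangian as in [4]. Here these steps are replaced by one substitution and two estimates.
- Hölder's inequality gives $S\le W^{1/(s+1)}R^{s/(s+1)}$ in one line. But this inequality with its equality case is a restatement of Theorem 1, so citing it leaves all the work to the citation. Its usual proof establishes Young's inequality from a scalar convexity estimate, normalizes and sums, and then traces the equality case. Here the scalar estimate is applied directly, and uniqueness comes from a single strict inequality.

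**Error versus Work.** The estimates stated after the theorem in [5] now reduce to a geometric sum. We write $\asymp$ for two-sided bounds with constants depending only on $s$, $b$ and the numbers $c_\pm$ below.

**Corollary 1.** *Let $M_\ell=b^{L-\ell+1}$ with $b>1$, let $D_\ell$ be given by (2), and let $\varepsilon=C_0M_0^{-1/2}$. Assume $0<c_-\le C_\ell\le c_+$ for all $\ell$. Then $\bar e(\tau^*)\asymp M^{-1/2}$ and*
$$
W(\tau^*)\asymp
\begin{cases}
M, & 0<s<2,\\
M(\log M)^3, & s=2,\\
M^{s/2}, & s>2.
\end{cases}
$$
*In particular, $\bar e(\tau^*)\asymp W(\tau^*)^{-1/2}$ holds uniformly in $L$ if and only if $s<2$. In that case $W(\tau^*)\asymp M^\gamma w_L$, where $\gamma=\frac{2-s}{2(s+1)}$ and $w_L=(\tau_L^*)^{-s}$.*

*Proof.* We have $M\asymp M_0$, so $\bar e(\tau^*)=2\varepsilon\asymp M^{-1/2}$. Since $M_{\ell+1}=M_\ell/b$ for $0\le\ell\le L$, we get $D_\ell\asymp M_\ell^{-1/2}$ and $a_\ell\asymp M_\ell^\gamma$. Hence
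$$
S\asymp\sum_{k=1}^{L+1}b^{k\gamma}\asymp
\begin{cases}
M^\gamma, & s<2,\\
\log M, & s=2,\\
1, & s>2.
\end{cases}
$$
Insert this into $W(\tau^*)=S^{s+1}\varepsilon^{-s}\asymp S^{s+1}M^{s/2}$ and use $(s+1)\gamma=1-s/2$. This gives the three cases. Finally, $M_L=b$ and $D_L\asymp1$ imply $\tau_L^*\asymp\varepsilon/S$. Therefore $W(\tau^*)=S\,(\varepsilon/S)^{-s}\asymp S\,w_L$, which is the last claim when $s<2$. ∎

The proof applies unchanged to the alternative coefficient $D_L$ of Remark 1.

## 5 Example

Take $b=4$, $s=\frac12$, all $C_\ell=1$ and $\varepsilon=M_0^{-1/2}$. Then $D_0=2M_0^{-1/2}$ and $D_\ell=3M_\ell^{-1/2}$ for $1\le\ell\le L$. By (3), the optimal tolerances $\tau_1^*,\dots,\tau_L^*$ decrease by a factor of $4$ per level. Moreover,
$$
S=\left(2^{1/3}+3^{1/3}(1-2^{-L})\right)M_0^{1/2},
$$
so that
$$
W(\tau^*)=\left(2^{1/3}+3^{1/3}(1-2^{-L})\right)^{3/2}M_0<4.5\,M_0
$$
for every $L$. Treating all $M$ measurements with the single tolerance $M^{-1/2}$ gives an error bound of the same order at the cost $M^{5/4}$.

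## 6 Conclusion

For fixed bins, power-law work and an affine error bound, the tolerances of [5] make the work and the error budget two sums with identical weights. The inequality $e^x\ge1+x$ alone then shows that these tolerances are the unique global minimizer, for every $s>0$. Under the assumptions of Corollary 1, the resulting formula for the minimal work gives the rate $-1/2$ for the error bound when $s<2$, and shows that this restriction is necessary.
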